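# Learning to Lead a Crowd: Stackelberg Regret When No Follower Is Pivotal

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with $L=d+1$ actions repeatedly commits to a mixed strategy against $n$ followers whose private types come from an unknown distribution. When she observes only their actions, the known regret bounds are vacuous for large populations. We determine the minimax regret, up to factors of $\log T$, when small groups of followers have a small effect on her payoff. This effect is measured by a smoothness exponent $s>0$, where $s=1$ means that each follower can change the payoff by at most $1/n$. The numbers of actions and types are fixed.

For general type distributions the regret is $\widetilde\Theta(\sqrt T\min\{n,T^{1/d}\}^{(d/2-s)_+})$. Thus $\widetilde O(\sqrt T)$ regret is attainable uniformly in $n$ exactly when $L\le 2s+1$. For independent types the regret is $\widetilde\Theta(\sqrt T\min\{n,T\}^{1/2-\min\{s,1\}})$, which decreases with the population when $s>1/2$. If the leader sees only how many followers took each action, the large-population regret is $\widetilde\Theta(T^{\max\{1-s/d,\ 1-1/(d+2)\}})$. Knowing who took which action therefore helps even when the payoff is just the fraction of followers who buy.

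## 1 Introduction

In a multi-follower Bayesian Stackelberg game, one commitment is answered by many privately informed agents. A platform announces a policy, for instance, and each user decides whether to subscribe. Personnat, Lin, Hossain and Parkes (2025) introduced the problem of learning such a commitment online. When types are revealed after each round, their regret grows only logarithmically in $n$. When only actions are revealed, it is $\widetilde O(\min\{\sqrt{n^LK^LA^{2L}L},K^n\}\sqrt T)$, where each follower has $K$ types and $A$ actions. This exceeds $T$ whenever there are more followers than rounds.

The first term in that minimum treats every best-response region as a separate arm. Yet adjacent regions typically differ in the behavior of one follower, and a platform hardly notices one user. This suggests a question: *if no small group of followers matters much, can the leader learn from actions at a rate that is independent of the population, and what is the best such rate?*

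The law of large numbers does not settle this, because types may be correlated. The leader's expected utility also remains discontinuous in her strategy.

**Our Contributions:** We answer the question for every dimension $d=L-1$ and every smoothness exponent $s>0$. Section 3 groups the best-response regions into a tree. It then splits the payoff into terms that shrink down the tree and can be observed from many strategies at once. Section 4 derives matching upper and lower bounds for action feedback. For $s=1$, the worst regret over all populations is about $\sqrt T$ with two or three leader actions, $T^{2/3}$ with four, and $T^{3/4}$ with five. Section 5 treats feedback that consists only of action counts. It shows that seeing identities improves the regret exponent exactly when $s>d/(d+2)$. Table 1 collects the results.

**Table 1.** Minimax regret up to factors of $\log T$, with $\sigma=\min\{s,1\}$. Every lower bound uses two types and two follower actions.

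| | Action feedback, independent types | Action feedback, general types | Count feedback, general types, $n\gtrsim T^2$ |
|---|---|---|---|
| Any $s>0$ | $\sqrt T\min\{n,T\}^{1/2-\sigma}$ | $\sqrt T\min\{n,T^{1/d}\}^{(d/2-s)_+}$ | $T^{\max\{1-s/d,\ 1-1/(d+2)\}}$ |
| $s=1$, large $n$ | $1$ | $T^{\max\{1/2,\ 1-1/d\}}$ | $T^{1-1/(d+2)}$ |

**Related Works:** The model and its best-response regions are taken from Personnat et al. (2025), the closest earlier work. Balcan et al. (2015, 2025) and Bollini et al. (2026) study a single follower. The linear-bandit reduction of Bernasconi et al. (2023) has dimension $K^n$ in this setting. Chen et al. (2026) study security games with aggregate feedback and obtain $\sqrt T$ regret for fixed game parameters. Our concern is the regime in which the population grows. Bounded influence is a standard assumption in large games (Kearns and Mansour, 2002).

Our estimators follow the idea of multilevel Monte Carlo (Giles, 2008) and algorithmic chaining (Cesa-Bianchi et al., 2017). The nearest relative is the nested bandit model of Martin et al. (2022), which assumes that losses are sums of observable increments along a tree. For $s\le1$, our first estimator is essentially theirs. Eldowa et al. (2026) also exploit tree-structured similarity, with an application to two-point feedback. Here neither a tree nor increments are given. We construct them from the hierarchical cuttings of Chazelle (1993) and a discrete Taylor expansion.

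Our first lower bound embeds the planted-parity idea of Simchowitz et al. (2016) in a low-dimensional simplex. Chen, Han and Wang (2021) use a related construction for nonlinear combinatorial bandits. The exponent $1-1/(d+2)$ is the classical one for Lipschitz bandits (Kleinberg et al., 2008). To realize it with best-responding followers, we build sinusoids from threshold functions, as in Barron (1993).

## 2 Model

**Multi-Follower Bayesian Stackelberg Game:** The leader commits to $x\in\Delta([L])$, where $L\ge2$. We identify $x$ with its first $d=L-1$ coordinates. Follower $i\in[n]$ has one of $K\ge2$ types $\theta_i$, chooses an action $a_i\in\{0,\dots,A-1\}$ with $A\ge 2$, and receives $v_i(\ell,a_i,\theta_i)\in[0,1]$. The leader receives $u(\ell,\mathbf a)\in[0,1]$. All utilities are known and are extended linearly to mixed strategies.

Each follower plays a best response $\mathrm{br}_i(\theta_i,x)$ and breaks ties by a fixed, known order on actions. Personnat et al. break ties in the leader's favor. That is such an order whenever $u$ is monotone in the followers' actions, as it is in all our lower bounds.

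The type profile $\boldsymbol\theta$ has distribution $\mathcal D$, and $U(x)=\mathbb E_{\boldsymbol\theta\sim\mathcal D}[u(x,\mathbf{br}(\boldsymbol\theta,x))]$. Types are *independent* if $\mathcal D$ is a product distribution and *general* if $\mathcal D$ is unrestricted.

**Smooth Payoffs:** Let $\mathrm{dist}(\mathbf a,\mathbf a')$ be the fraction of followers on which two profiles differ. For a function $f$ of the profile, let $\partial_if(\mathbf a)=f(\mathbf a)-f(0,\mathbf a_{-i})$ and $\partial_S=\prod_{i\in S}\partial_i$. Write $s=m+\alpha$ with an integer $m\ge0$ and $\alpha\in(0,1]$.

**Definition 2.1.** The payoff $u$ is *$s$-smooth* if every $f=u(\ell,\cdot)$ satisfies:

- (S1) $|\partial_Sf(\mathbf a)|\le n^{-|S|}$ whenever $|S|\le m$;
- (S2) $|\partial_Sf(\mathbf a)-\partial_Sf(\mathbf a')|\le n^{-m}\,\mathrm{dist}(\mathbf a,\mathbf a')^\alpha$ whenever $|S|=m$ and $\mathbf a_S=\mathbf a'_S$.

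For $s\le1$, this says that a fraction $\delta$ of the followers can move the payoff by at most $\delta^s$. No symmetry between followers is required. Both conditions pass to $u(x,\cdot)$ by convexity. With $\sigma=\min\{s,1\}$, they imply

$$|u(x,\mathbf a)-u(x,\mathbf a')|\le2\,\mathrm{dist}(\mathbf a,\mathbf a')^\sigma.\tag{1}$$

For an example, let $A=2$, call action $1$ *adopting*, and let $|\mathbf a|$ be the number of adopters. The payoff $g(|\mathbf a|/n)$ is $s$-smooth if $g,g',\dots,g^{(m)}$ are bounded by $1$ and $g^{(m)}$ is $\alpha$-Hölder with constant $1$. Indeed, a $k$-th difference of $g$ with step $1/n$ is $n^{-k}$ times a local average of $g^{(k)}$.

**Online Learning Model:** In each of $T\ge2$ rounds, the leader plays $x^t$ and a fresh $\boldsymbol\theta^t\sim\mathcal D$ is drawn. Under *action feedback* she observes $\mathbf a^t=\mathbf{br}(\boldsymbol\theta^t,x^t)$. Under *count feedback* she observes only how many followers took each action. In that case we assume that $u$ is *anonymous*, meaning invariant under permutations of the followers.

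**Definition 2.2.** The regret is $\mathrm{Reg}(T)=\sum_{t=1}^T(\sup_xU(x)-U(x^t))$.

Throughout, constants depend only on $(L,K,A,s)$, and $\widetilde O$ hides only powers of $\log T$. No dependence on $n$ is hidden.

## 3 Best-Response Regions: A Multi-Scale Perspective

### 3.1 A Tree of Regions

Let $w_i(x)=\mathrm{br}_i(\cdot,x)$ be the *response map* of follower $i$. It takes at most $A^K$ values. A best-response region is a level set of $(w_1,\dots,w_n)$. For a set $c$ of strategies, call follower $i$ *unsettled* on $c$ if $w_i$ is not constant on $c$. Separating all the regions can take about $n^d$ cells, but far fewer suffice to settle most followers.

**Lemma 3.1.** There are a constant $C\ge1$ and nested partitions $\mathcal C_0=\{\Delta([L])\},\mathcal C_1,\mathcal C_2,\dots$ of the strategy space such that $|\mathcal C_j|\le C2^{jd}$ and at most $C2^{-j}n$ followers are unsettled on each cell of $\mathcal C_j$.

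**Lemma 3.2.** There is a finite set $\mathcal X$ of strategies with $\log|\mathcal X|=O(\log T)$ and the following property. For every $x$, some $x'\in\mathcal X$ satisfies $|u(x,\mathbf{br}(\boldsymbol\theta,x))-u(x',\mathbf{br}(\boldsymbol\theta,x'))|=O(1/T)$ for all $\boldsymbol\theta$.

Let $c_j(x)$ be the cell of $\mathcal C_j$ that contains $x$. For $j\ge1$, let $I_j(x)$ be its set of unsettled followers, and put $I_0(x)=[n]$. These sets shrink as $j$ grows.

### 3.2 Splitting the Payoff

To see the idea, take $s=1$. Let $P_j$ be the payoff of $x$ after the actions of the followers in $I_j(x)$ are replaced by $0$. Then $P_j-P_{j-1}=O(2^{-j})$. Moreover, the leader can compute this difference after playing *any* strategy in $c_j(x)$, because the settled followers act exactly as they would at $x$.

Level $j$ thus resembles a bandit problem with $2^{jd}$ arms and rewards of size $2^{-j}$. Its cost is $2^{j(d/2-1)}\sqrt T$, which changes behavior at $d=2$. For smoother payoffs, we shrink the increments further by restoring up to $m$ unsettled followers at a time.

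Define
$$\mathcal S_j(x)=\{S\subseteq I_j(x):|S|\le m\},\qquad \delta_j=\min\{1,2C2^{-j}\},\qquad b_{j,S}=n^{-|S|}\delta_j^{\,s-|S|},\qquad B_j=e\,\delta_j^{\,s}.$$

**Lemma 3.3.** If $u$ is $s$-smooth, there are known functions $Z_{j,S}(x,\mathbf a)$, for $j\ge0$ and $S\in\mathcal S_j(x)$, such that:

1. $Z_{j,S}(x,\mathbf a)$ does not depend on the actions of the followers in $I_j(x)\setminus S$.
2. $|Z_{j,S}|\le b_{j,S}$ and $\sum_{S\in\mathcal S_j(x)}b_{j,S}\le B_j$.
3. For every $J$, $\ \big|u(x,\mathbf a)-\sum_{j\le J}\sum_{S\in\mathcal S_j(x)}Z_{j,S}(x,\mathbf a)\big|\le(|I_J(x)|/n)^s$.

The three lemmas are proved in Appendix A.

## 4 Action Feedback

### 4.1 Learning Algorithms and Upper Bounds

**General Type Distributions:** By Lemma 3.3, the term $Z_{j,S}(x,\mathbf{br}(\boldsymbol\theta,x))$ is observed whenever the leader plays in
$$E_{j,S}(x)=\{x'\in\mathcal X\cap c_j(x):\ w_i(x')=w_i(x)\text{ for all }i\in S\}.$$
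We give each term its own importance weight. After playing $x'\sim p$ and observing $\mathbf a'$, the level-$j$ loss estimate for $x\in\mathcal X$ is

$$\hat\lambda_j(x)=\Big(B_j-\sum_{S\in\mathcal S_j(x)}b_{j,S}\Big)+\sum_{S\in\mathcal S_j(x)}\big(b_{j,S}-Z_{j,S}(x,\mathbf a')\big)\frac{\mathbf 1[x'\in E_{j,S}(x)]}{p(E_{j,S}(x))}.\tag{2}$$

The shifts make the estimate nonnegative, so no forced exploration is needed.

> **Algorithm 1: Multi-Scale Exponential Weights**
>
> Let $J$ be the least integer with $2^J>\min\{T^{1/d},Cn\}$. Let $p^1$ be uniform on $\mathcal X$. In round $t$:
> 1. Play $x^t\sim p^t$ and observe $\mathbf a^t$.
> 2. For each $x\in\mathcal X$, compute $\hat\lambda^t(x)=\sum_{j=0}^J\hat\lambda_j(x)$ from (2).
> 3. Set $p^{t+1}(x)\propto p^t(x)\exp(-\eta\hat\lambda^t(x))$, with $\eta$ as in Lemma B.1.

**Theorem 4.1.** For an $s$-smooth payoff and general types, Algorithm 1 has expected regret
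$$O\Big(\sqrt{T\log T}\cdot\min\{n,T^{1/d}\}^{(d/2-s)_+}\Big)$$
if $s\ne d/2$, and $O(\sqrt T\log^{3/2}T)$ if $s=d/2$.

**Independent Type Distributions:** Under independence, the leader can assemble a valid profile for $x$ from actions seen in different rounds. This removes $d$ from the exponent.

> **Algorithm 2: Elimination with Assembled Profiles**
>
> Initially every strategy in $\mathcal X$ survives. Run phases of length $t=2,4,8,\dots$ until round $T$. In each phase:
> 1. Let $N_i(x)$ count the rounds so far in this phase whose strategy $x'$ has $w_i(x')=w_i(x)$. In every round, play a survivor that maximizes $\Phi(x)=\frac1n\sum_i\frac1{1+N_i(x)}$.
> 2. At the end of the phase, for each survivor $x$, let $G_k=\{i:2^k\le N_i(x)<2^{k+1}\}$ for $0\le k\le\log_2t$. For $i\in G_k$, let $a_i^{(1)},\dots,a_i^{(2^k)}$ be the actions of $i$ in the first $2^k$ counted rounds.
> 3. Let $\hat U(x)$ be the average of $u(x,\tilde{\mathbf a})$ over all $(r_k)\in\prod_k[2^k]$. Here $\tilde a_i=a_i^{(r_k)}$ for $i\in G_k$, and $\tilde a_i=0$ if $N_i(x)=0$.
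> 4. Discard each $x$ with $\hat U(x)<\max\hat U-2\varepsilon_t$, where $\varepsilon_t$ is given in (3).

**Theorem 4.2.** For an $s$-smooth payoff and independent types, Algorithm 2 has expected regret $\widetilde O(\sqrt T\min\{n,T\}^{1/2-\sigma})$.

For $s\ge1$, this is $\widetilde O(1+\sqrt{T/n})$.

### 4.2 Lower Bounds

**Theorem 4.3.** Let $s>0$ and $n\ge8d$. For every $T$ there are games with $K=A=2$ and an anonymous, nondecreasing, $s$-smooth payoff in which every action-feedback algorithm has expected regret

1. $\Omega(\sqrt T\min\{n,T^{1/d}\}^{(d/2-s)_+})$ under some general type distribution;
2. $\Omega(\sqrt T\min\{n,T\}^{1/2-\sigma})$ under some independent type distribution.

For part 1, we cut each axis of the simplex into $M$ slabs and give each slab a cohort of about $n/M$ followers who share one hidden bit. A strategy reveals at most one bit per axis. A bias in the parity of $d$ bits is then visible in only one of $M^d$ boxes, and its value scales as $M^{-s}$. Appendix B proves Theorems 4.1–4.3.

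**Corollary 4.1.** For general types, the supremum over $n$ of the minimax regret is $\widetilde\Theta(T^{\max\{1/2,\ 1-s/(L-1)\}})$. It is $\widetilde O(\sqrt T)$ if and only if $L\le2s+1$.

## 5 Count Feedback

Algorithm 1 needs to know which actions came from settled followers. When the payoff is anonymous, one might expect counts to be enough. The following results measure what is lost.

**Theorem 5.1.** For an anonymous $s$-smooth payoff and general types, there is a count-feedback algorithm with expected regret $\widetilde O(T^{\max\{1-s/d,\ 1-1/(d+2)\}})$ for every $n$.

**Theorem 5.2.** There is a constant $C'$ such that, for all $n\ge C'T^2$, there is a game with $K=A=2$ and payoff $|\mathbf a|/n$ in which every count-feedback algorithm has expected regret $\Omega(T^{1-1/(d+2)})$ under some type distribution.

Parities do not affect a linear payoff, so Theorem 5.2 needs a different construction. Groups of followers trace out $M^d$ sinusoids that all peak at one hidden strategy, and a common shock masks their sum. Both proofs are in Appendix C.

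The payoff $|\mathbf a|/n$ is $s$-smooth for every $s$, and Theorem 4.3 also applies to count feedback. We therefore obtain the following.

**Corollary 5.1.** For $n\gtrsim T^2$, the minimax regret under count feedback is $\widetilde\Theta(T^{\max\{1-s/d,\ 1-1/(d+2)\}})$. Its exponent exceeds that of action feedback exactly when $s>d/(d+2)$. For the payoff $|\mathbf a|/n$, it is $\widetilde\Theta(T^{L/(L+1)})$, while action feedback gives $\widetilde O(\sqrt T)$ for every $L$.

## 6 Discussion

Any positive smoothness gives sublinear regret uniformly in the population. Under correlation, the rate is set by the ratio $s/d$. Under independence, the dimension does not enter the exponent.

### 6.1 The Adversarial Setting

The proofs of Theorems 4.1 and 5.1 bound the bias and second moment separately for every type profile. Both theorems therefore hold unchanged for an arbitrary sequence of profiles fixed in advance, with regret measured against the best fixed strategy in hindsight. For these payoff classes, such an adversary is no harder than correlated stochastic types, up to logarithmic factors.

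### 6.2 Limitations

Our bounds are tight in $n$ and $T$ up to logarithms. We have not optimized their dependence on $K$, $A$ and $L$, and we make no claim about running time. The minimax regret for independent types under count feedback is left open.

## A Appendix for Section 3

**Theorem A.1** (Chazelle, 1993; see Chan and Zheng, 2022, Lemma 2.7). For any $H$ hyperplanes in $\mathbb R^d$, there are nested subdivisions $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_{\lfloor\log_2H\rfloor}$ of $\mathbb R^d$ into possibly unbounded simplices with disjoint interiors, such that $|\Xi_j|=O_d(2^{jd})$ and at most $H2^{-j}$ hyperplanes cross the interior of each simplex of $\Xi_j$.

### A.1 Proof of Lemma 3.1

Choose one representative from each nonempty best-response region. There are finitely many.

Fix a follower, a type and a pair of actions. After tie-breaking, the strategies at which the first action is preferred form an open or closed halfspace, possibly empty or the whole space. Since the representatives are finite in number, some hyperplane that contains none of them splits them in the same way. This gives $H=nK\binom A2$ hyperplanes, which we may take to be in general position.

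Apply Theorem A.1. At the last level, each simplex is crossed by at most one hyperplane. Add a level by splitting each simplex along that hyperplane, and repeat this level forever. From the top down, assign each representative to a nested sequence of closed cells that contain it. Let each best-response region follow its representative. This defines the partitions $\mathcal C_j$.

If no hyperplane of follower $i$ crosses a cell, then all representatives in the cell give each type of $i$ the same ranking of actions. So $i$ is settled there. Hence at most $H2^{-j}$ followers are unsettled. ∎

### A.2 Proof of Lemma 3.2

Let $j=\lceil\sigma^{-1}\log_2T\rceil$. Choose one point from each nonempty intersection of a cell of $\mathcal C_j$ with a cube of the grid of side $1/T$. This gives at most $C2^{jd}(T+1)^d$ points.

If $x'$ is the point chosen from the intersection containing $x$, then $\|x-x'\|_1\le2d/T$. For every $\boldsymbol\theta$, the responses to $x$ and $x'$ differ on at most a fraction $C2^{-j}$ of the followers. The claim follows from (1). ∎

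### A.3 Proof of Lemma 3.3

Fix $x$ and $\mathbf a$. For $R\subseteq[n]$, let $F(R)$ be the payoff after the actions outside $R$ are replaced by $0$. For $S$ disjoint from $R$, let
$$F_S(R)=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}F(R\cup Q).$$
This is $\partial_Su(x,\cdot)$ at the profile that keeps the actions in $R\cup S$. For $i\notin R\cup S$, it satisfies $F_S(R\cup\{i\})-F_S(R)=F_{S\cup\{i\}}(R)$. For pairwise disjoint $S,R,G$ with $|S|\le m$, define
$$\mathrm{Rem}(S,R,G)=F_S(R\cup G)-\sum_{Q\subseteq G,\ |Q|\le m-|S|}F_{S\cup Q}(R).$$

**Claim A.1.** $|\mathrm{Rem}(S,R,G)|\le n^{-|S|}(|G|/n)^{s-|S|}$.

*Proof.* We use downward induction on $|S|$. For $|S|=m$, this is (S2). For $|S|<m$, let $G_{<i}=\{i'\in G:i'<i\}$. Telescoping gives $F_S(R\cup G)-F_S(R)=\sum_{i\in G}F_{S\cup\{i\}}(R\cup G_{<i})$. Grouping the nonempty sets $Q$ by their largest element then gives
$$\mathrm{Rem}(S,R,G)=\sum_{i\in G}\mathrm{Rem}(S\cup\{i\},R,G_{<i}).$$
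Each of these $|G|$ terms has absolute value at most $n^{-|S|-1}(|G|/n)^{s-|S|-1}$. ∎

Write $I_j=I_j(x)$ and set
$$Z_{0,S}=F_S(\emptyset),\qquad Z_{j,S}=\mathrm{Rem}(S,\ I_{j-1}^c,\ I_{j-1}\setminus I_j)\quad(j\ge1).$$
The term $Z_{j,S}$ involves only the followers in $S\cup I_j^c$, which proves part 1.

The bound $|Z_{j,S}|\le b_{j,S}$ follows from (S1) when $j=0$. When $j\ge1$, it follows from Claim A.1 and $|I_{j-1}|\le\delta_jn$. Also, $I_j$ has at most $(\delta_jn)^k/k!$ subsets of size $k$, so $\sum_Sb_{j,S}\le e\delta_j^s$. This proves part 2.

Finally, let $P_j=\sum_{S\in\mathcal S_j(x)}F_S(I_j^c)$, so that $P_0=\sum_SZ_{0,S}$. Every subset of $I_{j-1}$ splits uniquely into a subset of $I_j$ and a subset of $I_{j-1}\setminus I_j$. Hence $\sum_SZ_{j,S}=P_j-P_{j-1}$ for $j\ge1$. The sum in part 3 is therefore $P_J$, and $u-P_J=\mathrm{Rem}(\emptyset,I_J^c,I_J)$. Claim A.1 completes the proof. ∎

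## B Appendix for Section 4

### B.1 Proof of Theorem 4.1

We first record the standard exponential-weights argument.

**Lemma B.1.** Suppose that after playing $x'\sim p$, for any fully supported $p$ on $\mathcal X$, the leader can compute estimates $\hat\lambda(x)\ge0$. Suppose that for some numbers $B,\varepsilon,V$, and for all $\boldsymbol\theta$ and $x\in\mathcal X$,
$$\big|\mathbb E_{x'}\hat\lambda(x)-B+u(x,\mathbf{br}(\boldsymbol\theta,x))\big|\le\varepsilon,\qquad\sum_xp(x)\,\mathbb E_{x'}\hat\lambda(x)^2\le V^2.$$
Then exponential weights with $\eta=\sqrt{2\ln|\mathcal X|/(V^2T)}$ has expected regret $O(V\sqrt{T\log T}+\varepsilon T+1)$.

*Proof.* For $z\ge0$ we have $e^{-z}\le1-z+z^2/2$. Tracking the logarithm of the total weight therefore gives, for each $x\in\mathcal X$,
$$\sum_t\langle p^t,\hat\lambda^t\rangle-\sum_t\hat\lambda^t(x)\le\frac{\ln|\mathcal X|}\eta+\frac\eta2\sum_t\langle p^t,(\hat\lambda^t)^2\rangle.$$
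Take expectations. The constant $B$ cancels, and the bias costs at most $2\varepsilon T$. By Lemma 3.2, restricting the benchmark to $\mathcal X$ costs $O(1)$. ∎

**Bias.** Fix $\boldsymbol\theta$. If $x'\in E_{j,S}(x)$, the responses to $x'$ and $x$ agree on $S$ and outside $I_j(x)$. By Lemma 3.3, $\hat\lambda_j(x)\ge0$ and
$$\mathbb E\hat\lambda_j(x)=B_j-\sum_SZ_{j,S}(x,\mathbf{br}(\boldsymbol\theta,x)).$$
So the first condition of Lemma B.1 holds with $B=\sum_{j\le J}B_j$ and $\varepsilon=\max_x(|I_J(x)|/n)^s$.

**Second moment.** Bound $b_{j,S}-Z_{j,S}$ by $2b_{j,S}$ in (2). Apply Cauchy–Schwarz with the weights $b_{j,S}$ and $B_j-\sum_Sb_{j,S}$, whose total is $B_j$. This gives
$$\mathbb E\hat\lambda_j(x)^2\le B_j\Big(B_j+4\sum_{S\in\mathcal S_j(x)}\frac{b_{j,S}}{p(E_{j,S}(x))}\Big).$$
The family $\mathcal S_j(x)$ depends only on the cell $c=c_j(x)$. For fixed $c$ and $S$, the sets $E_{j,S}(x)$ partition $c\cap\mathcal X$ into at most $A^{Km}$ classes. Thus $\sum_{x\in c\cap\mathcal X}p(x)/p(E_{j,S}(x))\le A^{Km}$, and
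$$\sum_xp(x)\,\mathbb E\hat\lambda_j(x)^2\le B_j^2\big(1+4A^{Km}|\mathcal C_j|\big)=O\big(2^{j(d-2s)}\big).$$
By Minkowski's inequality we may take $V=O(\sum_{j\le J}2^{j(d/2-s)})$. This is $O(\min\{n,T^{1/d}\}^{(d/2-s)_+})$ if $s\ne d/2$, and $O(\log T)$ otherwise.

**Conclusion.** If $Cn\le T^{1/d}$, then $|I_J(x)|<1$, so $\varepsilon=0$. Otherwise $\varepsilon T=O(T^{1-s/d})$ and $\min\{n,T^{1/d}\}\ge T^{1/d}/C$, so this term is within the claimed bound. Lemma B.1 finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Condition on the history before a complete phase of length $t$. The strategies played in the phase are then deterministic.

**Coverage.** For each follower and each of its at most $A^K$ response maps, the values $1/(1+N_i)$ at the rounds that use this map sum to at most $1+\ln t$. So the $t$ successive maxima of $\Phi$ sum to at most $A^K(1+\ln t)$. Since $\Phi(x)$ never increases, at the end of the phase every survivor satisfies
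$$\Phi(x)\le\varphi:=A^K(1+\ln t)/t.$$
Fix a survivor $x$. Then at most $n\varphi$ followers have $N_i(x)=0$, and $\sum_k2^{-k}|G_k|\le2n\varphi$. Put $e_t=\varphi^{1/2}\min\{n,1/\varphi\}^{1/2-\sigma}$.

**Bias.** The samples $a_i^{(r)}$ are functions of distinct variables $\theta_i^{t'}$, so they are mutually independent. Each has the law of $\mathrm{br}_i(\theta_i,x)$. Every assembled profile therefore has the correct joint law on the followers with $N_i(x)>0$. If $n\varphi<1$, these are all the followers, and $\hat U(x)$ is unbiased. Otherwise, by (1), its bias is at most $2\varphi^\sigma=2e_t$.

**Concentration.** McDiarmid's inequality states that a function of independent variables with bounded differences $\kappa_1,\kappa_2,\dots$ deviates from its mean by more than $z$ with probability at most $2\exp(-2z^2/\sum\kappa_l^2)$. We group the variables in two ways.

(a) Take single samples as the variables. By (1), a sample of a follower in $G_k$ changes $\hat U(x)$ by at most $2\cdot2^{-k}n^{-\sigma}$. The sum of squares is at most $8n^{1-2\sigma}\varphi$. This is at most $8e_t^2$ if $n\varphi<1$ or $\sigma\ge1/2$.

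(b) Suppose that $n\varphi\ge1$ and $\sigma<1/2$. Take the blocks $(a_i^{(r)})_{i\in G_k}$ as the variables. Each of the $2^k$ blocks of $G_k$ changes $\hat U(x)$ by at most $2\cdot2^{-k}(2^{k+1}\varphi)^\sigma$. The sum of squares is at most $8(1+\log_2t)\varphi^{2\sigma}=8(1+\log_2t)e_t^2$.

Take a union bound over $\mathcal X$ and the phases. For a large enough constant $C_1$, with probability at least $1-1/T$, every estimate is accurate to within
$$\varepsilon_t:=C_1e_t\log T=\widetilde O\big(t^{-1/2}\min\{n,t\}^{1/2-\sigma}\big).\tag{3}$$

On this event the best strategy in $\mathcal X$ is never discarded. Every strategy that survives the phase of length $t$ is within $4\varepsilon_t$ of it. The expected regret is therefore at most $O(1)+\sum_t8t\varepsilon_t$, where the sum runs over $O(\log T)$ phases. The function $\sqrt t\min\{n,t\}^{1/2-\sigma}$ is nondecreasing in $t$, so the theorem follows. ∎

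### B.3 Proof of Theorem 4.3

**The game.** Fix integers $1\le q\le d$ and $M\ge2$ with $4qM\le n$. Let $w=\lfloor n/(4qM)\rfloor$ and $y_j=3dM\,x(j)$. For each $j\in[q]$ and $k\in[M]$, create two cohorts of $w$ followers.

- The members of the first cohort share a type $\xi_{j,k}\in\{0,1\}$. Type $1$ adopts iff $y_j\ge3k-2$. Type $0$ adopts iff $y_j\ge3k$.
- The members of the second cohort adopt iff $y_j\le3k-1$, whatever their type.

The rule "adopt iff $y_j\ge\tau$" is a best response when adopting pays $\mathbf 1[\ell=j]$, declining pays $\tau/(3dM)$, and ties go to adoption. Exchanging the two utilities gives "adopt iff $y_j\le\tau$".

The cohorts contain $2qMw\le n/2$ followers. Of the others, $\lfloor n/2\rfloor-(q-1)w-qMw\ge0$ always adopt, and the rest never do.

The two cohorts indexed by $(j,k)$ supply $w(1+\xi_{j,k})$ adopters if $y_j$ lies in the *window* $[3k-2,3k-1]$. They supply $w\xi_{j,k}$ adopters if $y_j\in(3k-1,3k)$, and $w$ otherwise. Consequently
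$$|\mathbf a|=\lfloor n/2\rfloor+w\Big(\sum_{j=1}^q\zeta_j-(q-1)\Big),$$
where $\zeta_j=\xi_{j,k}$ if $y_j$ is in window $k$, and $\zeta_j\le0$ if $y_j$ is in no window.

Say that $x$ *probes* $(j,k)$ if $y_j\in[3k-2,3k)$. A strategy probes at most one bit per axis, and the action profile depends only on the probed bits. Every tuple of windows is feasible, since $y_j\le3M$ means $x(j)\le1/d$.

The payoff is
$$u(\mathbf a)=\frac1{(m+1)!}\Big(\frac{|\mathbf a|-\lfloor n/2\rfloor}n\Big)_+^s,$$
which is $s$-smooth by the example in Section 2. It equals $\gamma:=(w/n)^s/(m+1)!=\Omega(M^{-s})$ if every $\zeta_j$ is $1$, and it is $0$ otherwise.

**The distributions.** We follow the averaging argument of Auer et al. (2002). Let $\mathcal D_0$ make the bits independent and uniform, and let $\beta=\frac14\min\{1,\sqrt{M^q/T}\}$. For $\mathbf k\in[M]^q$, let $\mathcal D_{\mathbf k}$ have density
$$1+\beta\prod_{j=1}^q(2\xi_{j,k_j}-1)$$
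with respect to $\mathcal D_0$. Let $N_{\mathbf k}$ count the rounds that probe all $q$ bits $(j,k_j)$, so that $\sum_{\mathbf k}N_{\mathbf k}\le T$.

Under $\mathcal D_{\mathbf k}$, playing in the windows $\mathbf k$ earns $\gamma2^{-q}(1+\beta)$. In a round not counted by $N_{\mathbf k}$, the observation has the same law as under $\mathcal D_0$, and the expected payoff is at most $\gamma2^{-q}$. In a counted round, the KL divergence of the observation under $\mathcal D_0$ from that under $\mathcal D_{\mathbf k}$ is $-\frac12\ln(1-\beta^2)\le\beta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_{\mathbf k}N_{\mathbf k}\le\mathbb E_0N_{\mathbf k}+T\beta\sqrt{\mathbb E_0N_{\mathbf k}/2}.$$
By Jensen's inequality, the average of the right side over $\mathbf k$ is at most $T/M^q+T\beta\sqrt{T/M^q}\le3T/4$. Hence for some $\mathbf k$,
$$\mathbb E_{\mathbf k}\mathrm{Reg}(T)\ge\gamma2^{-q}\beta T/4=\Omega\big(\gamma\min\{T,\sqrt{M^qT}\}\big).\tag{4}$$

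**Part 1.** Take $q=d$. If $s\ge d/2$, take $M=2$, and (4) gives $\Omega(\sqrt T)$. Otherwise take $M=\max\{2,\lfloor\min\{n/(4d),T^{1/d}\}\rfloor\}$. Then $M=\Theta(\min\{n,T^{1/d}\})$ and $M^d=O(T)$, so (4) gives $\Omega(M^{d/2-s}\sqrt T)$.

**Part 2.** Take $q=1$. If $s>1$, replace the payoff by $|\mathbf a|/n$. Up to an additive constant this is $(w/n)\zeta_1$, so the argument above holds with $\gamma=w/n$. In both cases $\gamma=\Omega(M^{-\sigma})$.

If $T>n/8$, take $M=\lfloor n/4\rfloor$. Then $w=1$, so every $\mathcal D_{\mathbf k}$ is a product distribution over the followers. Equation (4) gives $\Omega(n^{1/2-\sigma}\sqrt T)$.

If $T\le n/8$, take $M=2T$ and use deterministic types, which are independent. When all bits are $0$, some bit is never probed with probability at least $1/2$. Change that bit to $1$. It is still never probed with probability at least $1/2$, and on that event the regret is at least $\gamma T=\Omega(T^{1-\sigma})$. ∎

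## C Appendix for Section 5

### C.1 Proof of Theorem 5.1

For $k\ge0$, define
$$u_k(x,\mathbf a)=\min_{\mathbf a'}\big\{u(x,\mathbf a')+2\cdot2^{k(1-\sigma)}\mathrm{dist}(\mathbf a,\mathbf a')\big\}.$$
This function is anonymous and $2\cdot2^{k(1-\sigma)}$-Lipschitz in $\mathrm{dist}$. By (1) and the inequality $z^\sigma\le2^{-k\sigma}+2^{k(1-\sigma)}z$, we have $0\le u-u_k\le2\cdot2^{-k\sigma}$.

Let $f_0=u_0$ and $f_k=u_k-u_{k-1}$. Then $|f_k|\le b_k:=4\cdot2^{-k\sigma}$, and $f_k$ is $4\cdot2^{k(1-\sigma)}$-Lipschitz. The leader can evaluate $f_k$ from counts.

Put $D=\max\{d+2,d/\sigma\}$ and $\varepsilon=T^{-1/D}$. Let $k_0=\lceil\sigma^{-1}\log_2(1/\varepsilon)\rceil$ and $j_k=\lceil\log_2(2^{k(1-\sigma)}/\varepsilon)\rceil$. Run exponential weights on $\mathcal X$ with the nonnegative estimate
$$\hat\lambda(x)=\sum_{k=0}^{k_0}\big(b_k-f_k(x,\mathbf a')\big)\frac{\mathbf 1[x'\in c_{j_k}(x)]}{p(c_{j_k}(x))},$$
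where $x'\sim p$ is the strategy played and $\mathbf a'$ is the response to it.

If $x'\in c_{j_k}(x)$, the responses to $x$ and $x'$ are within distance $C2^{-j_k}$. So each term has bias at most $4C\varepsilon$. Stopping at $k_0$ adds at most $2\varepsilon$. The total bias is $\widetilde O(\varepsilon)$.

The $k$-th term has $p$-weighted second moment at most $4b_k^2|\mathcal C_{j_k}|$. A geometric sum is at most its length times its larger end term. By Minkowski's inequality, we may thus take
$$V=O\Big(\sum_{k\le k_0}2^{-k\sigma}\big(2^{k(1-\sigma)}/\varepsilon\big)^{d/2}\Big)=\widetilde O\big(\varepsilon^{-d/2}+\varepsilon^{1-d/(2\sigma)}\big)=\widetilde O(\varepsilon^{1-D/2}).$$
Lemma B.1 gives regret $\widetilde O(T^{1-1/D})$. Finally, $1-1/D=\max\{1-s/d,\ 1-1/(d+2)\}$ for every $s>0$. ∎

### C.2 Proof of Theorem 5.2

Let $M$ be the least integer with $M\ge32$ and $M^{d+2}\ge800T$. Put
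$$N=M^d,\qquad\Lambda=200N,\qquad R=dM\Lambda,\qquad n_0=NR.$$
We construct a game with $2n_0=O(M^{2d+1})=O(T^2)$ followers. For larger $n$, make $\lfloor n/(2n_0)\rfloor$ identical copies of each follower and let the remaining followers never adopt. This leaves the information unchanged and reduces the regret by at most a factor of $2$.

**Signal followers.** For each frequency $\omega\in[M]^d$, let $z_\omega(x)=\Lambda d\langle\omega,x\rangle\in[0,R]$. For each $\tau\in[R]$, create a follower $(\omega,\tau)$. Its type $+1$ adopts iff $z_\omega(x)\ge\tau-\frac12$, and its type $-1$ adopts iff $z_\omega(x)\le\tau-\frac12$. These rules are best responses when the two actions pay $z_\omega(x)/R$ and $(\tau-\frac12)/R$, in the appropriate order, and ties go to adoption.

The types of these followers are constant over time and are determined by a hidden point $y\in[0,1]^d$. Define
$$f_\omega(z)=\frac\Lambda{2\pi}\Big[\cos2\pi\big(z/\Lambda-\langle\omega,y\rangle\big)-\cos2\pi\langle\omega,y\rangle\Big].$$
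This function is $1$-Lipschitz and vanishes at $0$ and $R$. Let $S_\omega(\tau)$ be the sum of the first $\tau$ types in group $\omega$. Choose the type of $(\omega,\tau)$ to be $+1$ if $f_\omega(\tau)\ge S_\omega(\tau-1)$, and $-1$ otherwise. By induction, $|S_\omega(\tau)-f_\omega(\tau)|\le1$ for all $\tau$.

Let $\tau$ be an integer nearest to $z_\omega(x)$. The number of adopters in group $\omega$ is $\frac12(R-S_\omega(R))+S_\omega(\tau)$, up to an error of $1$ at a tie. It is therefore within $3$ of $R/2+f_\omega(z_\omega(x))$.

Let $\psi(v)=\sum_\omega\cos2\pi\langle\omega,v\rangle$. The total number of signal adopters is $n_0/2+h_y(x)$, where $h_y(x)$ is an integer and
$$\Big|h_y(x)-\frac\Lambda{2\pi}\big(\psi(dx-y)-\psi(y)\big)\Big|\le3N.\tag{5}$$
For fixed $x$ and uniform $y$, orthogonality gives $\mathbb E\psi(dx-y)^2=\mathbb E\psi(y)^2=N/2$. Hence
$$\big(\mathbb E_yh_y(x)^2\big)^{1/2}\le\frac{\Lambda\sqrt N}{\sqrt2\,\pi}+3N\le\frac{\Lambda\sqrt N}\pi.\tag{6}$$

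**Noise followers.** The other $n_0$ followers have two types, "always adopt" and "never adopt". In each round, the first $\nu$ of them have the former type, where
$$\mu(z):=\Pr[\nu=z]=\frac2{n_0}\sin^2\frac{\pi z}{n_0},\qquad0\le z\le n_0.$$
The leader observes $n_0/2+h_y(x)+\nu$.

Extend $\mu$ by zero to all integers. A unit shift moves $\sqrt\mu$ by at most $\sqrt2\pi/n_0$ in $\ell_2$, so a shift by $h$ moves it by at most $\sqrt2\pi|h|/n_0$. The Hellinger affinity $\sum_z\sqrt{\mu(z)\mu(z-h_y(x))}$ is thus at least $1-\kappa_y(x)$, where $\kappa_y(x)=\pi^2h_y(x)^2/n_0^2$. By (6), $\mathbb E_y\kappa_y(x)\le M^{-(d+2)}$ for every $x$.

**A hidden point that the algorithm misses.** Let $\mathbb P_y$ be the law of the transcript in the game with hidden point $y$. Let $\mathbb P_0$ be its law when the algorithm is instead shown $n_0/2+\nu$ in every round. (Define the algorithm arbitrarily on histories it could not otherwise meet.) Let $\mathcal G_y$ be the event that

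- $\sum_t\kappa_y(x^t)\le1/100$, and
- $\psi(dx^t-y)\le N/2$ in at least $T/2$ rounds.

Under $\mathbb P_0$ the strategies do not depend on $y$. For uniform $y$, Markov's inequality shows that the first condition fails with probability at most $100T/M^{d+2}\le1/8$. In each round, Chebyshev's inequality gives $\Pr[\psi(dx^t-y)>N/2]\le2/N$. So the second condition fails with probability at most $4/N\le1/8$. We can therefore fix $y$ with $\mathbb P_0(\mathcal G_y)\ge3/4$.

**Change of measure.** Let $\mathbb P'_y$ be the law of the process that answers round $t$ as in the true game if $\sum_{t'\le t}\kappa_y(x^{t'})\le1/100$, and as in $\mathbb P_0$ otherwise. Then $\mathbb P'_y(\mathcal G_y)=\mathbb P_y(\mathcal G_y)$.

Given the history and $x^t$, let $r_t$ be the likelihood ratio of the round-$t$ observation under $\mathbb P'_y$ against $\mathbb P_0$. Let $\rho_t$ be the conditional mean of $\sqrt{r_t}$ under $\mathbb P_0$, which is the affinity of the two conditional laws. By construction, $\prod_t\rho_t\ge1-\sum_t(1-\rho_t)\ge0.99$ on every path.

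The partial products of $\sqrt{r_t}/\rho_t$ form a mean-one martingale under $\mathbb P_0$. So the affinity of $\mathbb P_0$ and $\mathbb P'_y$, which is $\mathbb E_0\prod_t\sqrt{r_t}$, is at least $0.99$. Their total variation distance is then at most $\sqrt{1-0.99^2}<1/4$. Hence $\mathbb P_y(\mathcal G_y)\ge1/2$.

**Regret.** The strategy $x=y/d$ is feasible and has $\psi(dx-y)=N$. By (5), each round with $\psi(dx^t-y)\le N/2$ has regret at least
$$\frac{N(\Lambda/(4\pi)-6)}{2n_0}\ge\frac{N\Lambda/21}{2NdM\Lambda}=\frac1{42\,dM}.$$
Therefore $\mathbb E_y\mathrm{Reg}(T)\ge T/(168\,dM)=\Omega(T^{1-1/(d+2)})$, where the expectation is under $\mathbb P_y$. ∎
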